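# The Price of Prediction Mismatch in Sequential Evaluation of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider confidence sequences (CSs) for the accuracy of a large language model (LLM) on a fixed benchmark, when questions are queried actively with the help of untrusted predictions. Hsu and Shekhar bounded the width of two such CSs in terms of the prediction mismatch, the smallest querying probability, and an uncontrolled variance term. We give a querying rule and a closed-form CS, without tuning parameters, whose width after $t$ queries is at most

$$
\sqrt{8\ell_t/t}\,\Big[\sigma^\star+O\Big(\min\big\{(\sigma^\star D_t/t)^{1/3}+(D_t/t)^{1/2},\ \overline{\mathrm{MSE}}_t^{1/4}\big\}\Big)\Big]
$$

with high probability, up to explicit lower-order terms. Here $\ell_t\sim\log(1/\alpha)+\log\log t$, $\sigma^\star$ is the average question-level standard deviation, and $D_t$ and $\overline{\mathrm{MSE}}_t$ are the KL and squared-error mismatches of Hsu and Shekhar. The bound is nonasymptotic and holds for every predictor, at all times, with no dependence on the number of questions. We also prove lower bounds for all querying rules and all confidence sets. As $\alpha\to0$, they show that the leading term is optimal on every benchmark, including its constant, and that both mismatch terms are optimal up to universal constants.

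## 1 Introduction

A benchmark score is an average over thousands of questions, each of which costs a call to the model. Records of earlier models help predict which questions a new model will answer correctly. Wu, Nair and Candès [2] use such predictions to select questions and to reduce variance. Hsu and Shekhar [1] ask for a sequential version, in which the evaluator may stop at any time, and study how fast the uncertainty shrinks. They describe their width bounds as diagnostic, and leave open both tight bounds and the optimal querying rule. This paper addresses these two questions.

**Problem description.** There are $N$ questions with unknown correctness probabilities $p^\star\in[0,1]^N$. Deterministic answers are allowed. Write $\langle x\rangle:=\frac1N\sum_i x_i$ and $\sigma(x):=\sqrt{x(1-x)}$, with functions applied to vectors coordinatewise. Put

$$
\theta^\star:=\langle p^\star\rangle,\qquad \sigma^\star:=\langle\sigma(p^\star)\rangle .
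$$

At round $t$ the evaluator holds a prediction $r_t=\hat p_{t-1}\in[0,1]^N$ and chooses a distribution $q_t$ on $[N]$. Both are measurable with respect to the past $\mathcal F_{t-1}$. The evaluator draws $I_t\sim q_t$ and observes $Z_t$, which is $\mathrm{Ber}(p^\star_{I_t})$ given $\mathcal F_{t-1}$ and $I_t$.

A level-$\alpha$ CS satisfies $\mathbb P(\exists t:\theta^\star\notin C_t)\le\alpha$ for every $p^\star$. The task is to design $q_t$ and $C_t$ jointly so that $|C_t|:=\sup C_t-\inf C_t$ is small. The empty set has width zero.

The two measures of mismatch used in [1] are

$$
D_t:=\sum_{s\le t}\sum_i q_s(i)\,d_{\mathrm{kl}}(p_i^\star,r_s(i)),\qquad
\overline{\mathrm{MSE}}_t:=\frac1t\sum_{s\le t}\langle(p^\star-r_s)^2\rangle ,
$$

where $d_{\mathrm{kl}}$ is the binary KL divergence. Theorems 5.1 and 5.2 of [1] concern a CS based on reverse information projection (RIPr) and one based on betting. For rules with $q_t(i)\ge h$, for $t\le N$, on a finite grid of candidates, and under further regularity conditions, they give the respective widths

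$$
O\Bigg(\sqrt{\frac{\log(1/\alpha)+F_t+D_t}{tNh}}\Bigg),\qquad
O\Bigg(\sqrt{\frac{\log(1/\alpha)+F_t\,(2+\overline{\mathrm{MSE}}_t)}{tNh}}\Bigg).\tag{1}
$$

In each bound, $F_t$ is the square root of the accumulated variance of the log e-values, times a logarithmic factor. It is not controlled in [1].

**Contributions.** First, we construct a querying rule that sets its own amount of uniform exploration through a *variance reserve*. The resulting CS has width at most $9\sqrt{\ell_t/t}$ on every sample path, whatever the predictions.

Second, we replace (1) by Theorems 5.1 and 5.2 below. The grid, the horizon, the regularity conditions, $h$ and $F_t$ all disappear. The mismatch is now multiplied by $\sqrt{\ell_t/t}$. In particular, $D_t=o(t)$ suffices for width at most $(\sigma^\star+o(1))\sqrt{8\ell_t/t}$.

Finally, we prove lower bounds that match as $\alpha\to0$. The constant $\sqrt8\,\sigma^\star$ cannot be lowered even by a procedure tailored to $p^\star$. The cube-root and square-root terms in $D_t$, and the fourth root of $\overline{\mathrm{MSE}}_t$, are all necessary.

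**Paper organization.** Section 2 discusses earlier work, and Section 3 gives the construction. Section 4 bounds what an oracle can achieve. Section 5 contains the main upper and lower bounds, and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Related work

**Confidence sequences and test supermartingales.** Our e-value is the one underlying empirical Bernstein bounds [3, 4, 5], and we combine bets by the stitching method of [3]. Shekhar and Ramdas [6] prove lower bounds on widths for i.i.d. data by change of measure. We combine this approach with alternatives that are equally hard to detect from every query, a device familiar from best-arm identification [16].

**Inference under adaptive sampling.** CSs for importance-weighted estimators, including iterated-logarithm bounds, appear in [7]. The rate $\sqrt{\ell_t/t}$ alone is therefore not new. Cook, Mishler and Ramdas [8] pair CSs with an asymptotically efficient adaptive design. For LLM evaluation without replacement, Zhou et al. [9] obtain the rate $t^{-1/2}$ up to logarithms, under a probability floor. Hait [10] recovers Neyman allocation asymptotically for a fixed set of strata. Our weighting of rounds is a form of variance stabilization, as in [11]. To our knowledge, no earlier work gives a finite-time width bound with the oracle constant and the optimal dependence on the error of an arbitrary predictor.

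**Prediction-assisted querying.** Sampling proportionally to $\sigma(r_t(i))$ is Neyman allocation, and is used in [2]. Mixing with the uniform distribution is defensive importance sampling [20]. The choice of the mixing weight in active inference is studied in [12, 13, 14] and in [1]. What is new in our rule is how this weight is set.

The closest precedent for our cube-root term is due to Carpentier and Munos [15]. For $K$ known strata and a fixed budget $n$, they show that the minimax excess of a variance proxy over Neyman allocation is $K^{1/3}n^{-4/3}$, up to logarithms. Our hard family borrows their layout, with one noisy half and many nearly deterministic cells. Their result concerns allocations, so a different argument is needed to bound the width of every confidence set.

## 3 Test-supermartingale-based CSs with a variance reserve

**Setting.** Fix $\alpha\in(0,1)$. For $t\ge1$ let $j=j(t):=1+\lfloor\log t\rfloor$, and define the deterministic quantities

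$$
n_j:=\Big\lceil\log\frac{4j\log^2(ej)}{\alpha}\Big\rceil,\qquad L_j:=n_j+\log n_j,\qquad \ell_t:=L_j+1,
$$

$$
T_t:=\exp\frac{1+\lfloor n_j\log t\rfloor}{n_j},\qquad \lambda_t:=\sqrt{2L_j/T_t}.
$$

The ratio of $\ell_t$ to $\log(1/\alpha)+\log\log(et)$ tends to one as the latter grows.

**Querying rule.** Start with reserve $B_1:=1$. At round $t$ put

$$
\gamma_t:=\max\big\{B_t^{-1/2},\sqrt{2\ell_t/t}\big\},\qquad v_t:=\sigma(r_t)+2\gamma_t,\qquad a_t:=\langle v_t\rangle,\qquad q_t:=\frac{v_t}{Na_t}.\tag{2}
$$

After observing $(I_t,Z_t)$, put

$$
Y_t:=\frac{Z_t-r_t(I_t)}{v_t(I_t)},\qquad
\xi_t:=\frac{(Z_t-r_t(I_t))^2}{v_t(I_t)\,(v_t(I_t)-\gamma_t)},\qquad
B_{t+1}:=B_t+1-\xi_t.\tag{3}
$$

Thus $q_t$ mixes plug-in Neyman allocation with the uniform distribution, which has weight $2\gamma_t/a_t$. Each round adds one unit to the reserve and withdraws a slightly inflated $Y_t^2$. Accurate predictions let the reserve grow, which reduces exploration. Overconfident predictions drain it, which increases exploration.

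**Confidence sequence.** For a candidate $m$ and a bet $\lambda$, let

$$
W_t(m,\lambda):=\prod_{s\le t}(1+\lambda Y_s)\exp\Big(-\lambda\,\frac{m-\langle r_s\rangle}{a_s}\Big),
$$

$$
C_t:=\big\{m\in[0,1]:\ W_t(m,\lambda_t)\le e^{L_{j(t)}}\ \text{and}\ W_t(m,-\lambda_t)\le e^{L_{j(t)}}\big\}.\tag{4}
$$

Since $\log W_t$ is affine in $m$, this is an interval with explicit endpoints. Write $\bar a_t:=\frac1t\sum_{s\le t}a_s$.

**Proposition 3.1 (Validity and pathwise width).** *For every predictor, (2)–(4) define a level-$\alpha$ CS. On every sample path and for every $t$,*

$$
|C_t|\le \bar a_t\sqrt{8\ell_t/t}\qquad\text{and}\qquad |C_t|\le 9\sqrt{\ell_t/t}.
$$

The proof is in Appendix B.1.

## 4 Oracle setting

For the lower bounds, fix $t$. A *valid procedure* is any adaptive, possibly randomized, querying rule together with a set $C_t$ such that $\mathbb P_p(\langle p\rangle\notin C_t)\le\alpha$ for all $p\in[0,1]^N$. Every CS gives a valid procedure, including the oracle constructions of [1], which are designed using $p^\star$.

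For $\alpha<1/100$, let $\underline\ell>0$ solve

$$
\underline\ell+6\sqrt{\underline\ell}=\log\frac1{100\alpha}.
$$

Then $\underline\ell/\log(1/\alpha)\to1$ as $\alpha\to0$.

**Theorem 4.1 (Oracle lower bound).** *Let $\alpha<1/100$. For every $p^\star$ and every valid procedure, with probability at least $4/5$,*

$$
|C_t|\ge\max\Big\{\sigma^\star\sqrt{8\underline\ell/t}-4\underline\ell/t,\ \ 1-e^{-\underline\ell/t}\Big\}.
$$

The proof is in Appendix B.2.

**Remark 4.2.** A fixed amount of uniform exploration is incompatible with this constant. Suppose $q_s(i)\ge h$ always, and half the coordinates of $p^\star$ are zero. Appendix B.2 shows that the first bound then holds with $t(1-Nh/2)$ in place of $t$.

## 5 Practical setting

### 5.1 Shrinkage of the CS under arbitrary predictions

Define

$$
\varepsilon_t(i)^2:=\big(\sqrt{p_i^\star}-\sqrt{r_t(i)}\big)^2+\big(\sqrt{1-p_i^\star}-\sqrt{1-r_t(i)}\big)^2,
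$$

the squared Hellinger error on question $i$, and put

$$
d_t:=\sum_i q_t(i)\varepsilon_t(i)^2,\qquad H_t:=\sum_{s\le t}d_s,\qquad u_t:=\langle\varepsilon_t^2\rangle^{1/2},\qquad \bar u_t:=\Big(\frac1t\sum_{s\le t}u_s^3\Big)^{1/3}.
$$

By Lemma A.1(c) and Jensen's inequality,

$$
H_t\le D_t,\qquad \bar u_t\le\big(4\,\overline{\mathrm{MSE}}_t\big)^{1/4}.\tag{5}
$$

For $\delta\in(0,1)$, let

$$
\Psi(x):=(\sigma^\star x)^{1/3}+x^{1/2},\qquad \kappa_t:=\frac1t\log\frac{t+1}{\delta}.
$$

**Theorem 5.1 (Width under KL mismatch).** *For every $N$, every $p^\star$ and every predictor, the CS (2)–(4) satisfies, with probability at least $1-\delta$, for all $t\ge1$,*

$$
|C_t|\le\sqrt{\frac{8\ell_t}{t}}\,\Big[\sigma^\star+8\,\Psi\Big(\frac{H_t}{t}+\kappa_t\Big)\Big]+\frac{24\ell_t}{t}.
$$

*In particular, the bound holds with $D_t$ in place of $H_t$.*

**Theorem 5.2 (Width under squared-error mismatch).** *For the same CS and on the same event, for all $t\ge1$,*

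$$
|C_t|\le\sqrt{\frac{8\ell_t}{t}}\,\Big[\sigma^\star+35\,\bar u_t+23\,\Psi(\kappa_t)\Big]+\frac{24\ell_t}{t}.
$$

*In particular, the bound holds with $50\,\overline{\mathrm{MSE}}_t^{1/4}$ in place of $35\,\bar u_t$.*

Both theorems are proved in Appendix B.3. The procedure does not use $\sigma^\star$, $\delta$, or the size of the mismatch.

**Remark 5.3.** No sharper analysis of the plug-in RIPr CS of [1] could give these bounds. If $r_t\equiv r\in(0,1)^N$, the projection of $r$ onto the null with mean $\langle r\rangle$ is $r$ itself, so that candidate is never excluded. With probability at least $1-\alpha$, the width then stays at least $|\langle r\rangle-\theta^\star|$ forever.

### 5.2 Learned predictions

The next result bounds the mismatch for three standard predictors.

**Corollary 5.4.** *In each case below, with probability at least $1-2\delta$, the bound of Theorem 5.1 holds for all $t$ with $H_t$ replaced by $R_t+2\log(1/\delta)$.*

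*(a) The vector $p^\star$ lies in a known finite set $\mathcal M$, and $r_t$ is the posterior mean under the uniform prior. Then $R_t=\log|\mathcal M|$.*

*(b) The factor model $p_i^\star=(1+e^{-\phi^\top\psi_i})^{-1}$ holds with known $\psi_i\in\mathbb R^k$, $\|\psi_i\|\le1$, and $r_t$ is the exact posterior mean of $p^\star$ under the prior $\phi\sim\mathcal N(0,I_k)$. Then $R_t=\frac12\|\phi\|^2+\frac k2\log(1+\frac t{4k})$.*

*(c) The vector $p^\star$ is arbitrary, the questions are split into $G$ fixed groups, and $r_t$ is the add-one estimate within each group. Then $R_t=G\log(1+t/G)$. Here $\sigma^\star$ is replaced throughout by $\langle\sigma(\tilde p)\rangle$, where $\tilde p$ is $p^\star$ averaged within groups.*

The proof is in Appendix B.4. In case (b), for fixed $\alpha,\delta$ and $\|\phi\|^2=O(k)$, the width is at most

$$
\sigma^\star\sqrt{8\ell_t/t}+\widetilde O\big((\sigma^\star k)^{1/3}t^{-5/6}+\sqrt k/t\big).
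$$

By comparison, inserting $D_t\approx k\log t$ into the first bound of (1) gives at best $\sqrt{k\log t/t}$.

### 5.3 Optimality of the mismatch terms

Let $N$ be a multiple of $2K$. Fix $p_0\in[0,1]$ and $g\in(0,1]$, and put $\sigma_0:=\sigma(p_0)$. Split the second half of the questions into $K$ equal cells. For $\omega\in\{0,1\}^K$, let $p^\omega$ equal $p_0$ on the first half and $g^2\omega_k$ on cell $k$.

**Theorem 5.5 (Lower bound under mismatch).** *Let $\alpha<1/100$, $K\ge1000$, and*

$$
g\le g_{\max}:=\max\Big\{\Big(\frac K{32t}\Big)^{1/2},\Big(\frac{\sigma_0K}{6t}\Big)^{1/3}\Big\}.
$$

*For every valid procedure there is a $p^\star=p^\omega$ with $\sigma_0/2\le\sigma^\star\le\sigma_0/2+g/65$ such that, with probability at least $1/2$,*

$$
|C_t|\ge\sqrt{\frac{8\underline\ell}{t}}\,\Big[\sigma^\star+\frac g{65}\Big]-\frac{4\underline\ell}{t}.
$$

**Corollary 5.6.** *Let $\alpha<1/100$ and $p_0\in[0,1]$.*

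*(a) Let $1000\le K\le t$ and $g=g_{\max}$. There is a predictor such that every valid procedure satisfies, for some $p^\star=p^\omega$ and with probability at least $1/4$,*

$$
D_t\le3K\qquad\text{and}\qquad |C_t|\ge\sqrt{\frac{8\underline\ell}{t}}\,\Big[\sigma^\star+\frac{\Psi(K/t)}{500}\Big]-\frac{4\underline\ell}{t}.
$$

*(b) Let $\mu\in(0,1]$, $g=\mu^{1/4}$ and $K\ge\max\{1000,32t\}$. There is a fixed prediction such that every valid procedure satisfies, for some $p^\star=p^\omega$ and with probability at least $1/2$,*

$$
\overline{\mathrm{MSE}}_t\le\mu\qquad\text{and}\qquad |C_t|\ge\sqrt{\frac{8\underline\ell}{t}}\,\Big[\sigma^\star+\frac{\mu^{1/4}}{65}\Big]-\frac{4\underline\ell}{t}.
$$

Both results are proved in Appendix B.5. Since $N$ may be arbitrarily large, they apply in the range $t\le N$ studied in [1].

To compare the upper and lower bounds, fix $\delta$ and let

$$
\alpha\to0,\qquad t/\log(1/\alpha)\to\infty,\qquad \log\log t=o(\log(1/\alpha)).\tag{6}
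$$

Then $\ell_t/\underline\ell\to1$ and $\kappa_t\to0$. Up to $o(1)$, and with the probabilities stated above, the normalized width $|C_t|/\sqrt{8\log(1/\alpha)/t}$ obeys the following bounds.

| Predictions | Our CS: at most | Any valid procedure: at least |
|---|---|---|
| $D_t=o(t)$ | $\sigma^\star$ | $\sigma^\star$, on every benchmark |
| $D_t\le3K$ | $\sigma^\star+8\Psi(3K/t)$ | $\sigma^\star+\Psi(K/t)/500$, on some benchmark |
| $\overline{\mathrm{MSE}}_t\le\mu$ | $\sigma^\star+50\mu^{1/4}$ | $\sigma^\star+\mu^{1/4}/65$, on some benchmark |

**Remark 5.7.** All our inequalities hold for finite $t$ and $\alpha$, but sharpness is claimed only under (6). For fixed $\alpha$, the gap between $\ell_t$ and $\underline\ell$ can outweigh the mismatch term. The constants multiplying the mismatch have not been optimized.

## 6 Conclusion

A single querying rule attains the oracle width to first order whenever the average prediction error vanishes. Otherwise it pays a price of optimal order in both mismatch measures of [1]. It needs no fixed floor on the querying probabilities, because the reserve sets the amount of exploration from the observed residuals. The exact constant in the mismatch term, and its optimal form for fixed $\alpha$, remain open.

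## A Technical lemmas

We use two published results.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- **Greenberg and Mohri [19, Theorem 1].** If $X\sim\mathrm{Bin}(n,\pi)$ with $\pi>1/n$, then $\mathbb P(X\ge n\pi)>1/4$.

**Lemma A.1 (Hellinger error).** *Let $p,r\in[0,1]$, $Z\sim\mathrm{Ber}(p)$, and $\varepsilon^2=(\sqrt p-\sqrt r)^2+(\sqrt{1-p}-\sqrt{1-r})^2$ with $\varepsilon\ge0$. Then:*

*(a) $|\sigma(p)-\sigma(r)|\le\varepsilon$.*

*(b) $\mathbb E(Z-r)^2\le(\sigma(r)+\gamma)(\sigma(r)+\varepsilon^2/\gamma)$ for every $\gamma>0$.*

*(c) $\varepsilon^2\le\min\{d_{\mathrm{kl}}(p,r),\,2|p-r|\}$.*

*Proof.* (a) Write $p=\sin^2x$ and $r=\sin^2y$ with $x,y\in[0,\pi/2]$. Then

$$
|\sigma(p)-\sigma(r)|=|\cos(x+y)\sin(x-y)|\le2\big|\sin\tfrac{x-y}2\big|=\varepsilon.
$$

(b) The quantity $(\mathbb E(Z-r)^2)^{1/2}$ is the Euclidean norm of $\big((1-r)\sqrt p,\ r\sqrt{1-p}\big)$. Replacing $p$ by $r$ moves this vector by at most $\varepsilon$ and gives norm $\sigma(r)$. Hence $\mathbb E(Z-r)^2\le(\sigma(r)+\varepsilon)^2$. Now apply Cauchy–Schwarz.

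(c) Jensen's inequality gives $d_{\mathrm{kl}}(p,r)\ge-2\log(1-\varepsilon^2/2)\ge\varepsilon^2$. Each of the two squares in $\varepsilon^2$ is at most $|p-r|$. ∎

**Lemma A.2 (The reserve).** *Put $\beta_t:=B_t^{-1/2}$ and*

$$
f_t:=\frac{\beta_t^2}{a_t}\Big(\frac{\gamma_t}3-\frac{2u_t^2}{\gamma_t}\Big).
$$

*(a) Always, $1\le B_t\le t$ and $\sum_{s\le t}\xi_s\le t$.*

*(b) With probability at least $1-\delta$, $\frac1t\sum_{s\le t}f_s\le\kappa_t$ for all $t$.*

*Proof.* (a) Since $v_t\ge2\gamma_t$, we have $0\le\xi_t\le1/(2\gamma_t^2)\le B_t/2$. Thus $B_t/2+1\le B_{t+1}\le B_t+1$, and the first claim follows by induction. The second follows from $\sum_{s\le t}\xi_s=t+1-B_{t+1}$.

(b) Condition on $\mathcal F_{t-1}$, drop the index $t$, and write $\hat\sigma=\sigma(r)$. Since $q=v/(Na)$ and $v-\gamma=\hat\sigma+\gamma$, Lemma A.1(b) gives

$$
\mathbb E\xi\le\frac1a\Big\langle\hat\sigma+\frac{\varepsilon^2}\gamma\Big\rangle=1-\frac1a\Big(2\gamma-\frac{u^2}\gamma\Big).\tag{7}
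$$

Using also $(Z-r)^4\le(Z-r)^2$ and $(\hat\sigma+\gamma)(\hat\sigma+2\gamma)\ge\max\{5\hat\sigma\gamma,2\gamma^2\}$, we get

$$
\mathbb E\xi^2\le\frac1a\Big\langle\frac{\hat\sigma+\varepsilon^2/\gamma}{(\hat\sigma+\gamma)(\hat\sigma+2\gamma)}\Big\rangle\le\frac1a\Big(\frac1{5\gamma}+\frac{u^2}{2\gamma^3}\Big).\tag{8}
$$

Let $x:=\beta^2(1-\xi)\in[-1/2,\beta^2]$. Then

$$
\frac{B_t}{B_{t+1}}=\frac1{1+x}=1-x+\frac{x^2}{1+x}.
$$

If $x<0$, the last term is at most $2\beta^4\xi^2\le2\beta^2\gamma^2\xi^2$. If $x\ge0$, it is at most

$$
\beta^2\cdot\frac{\beta^2}{1+\beta^2}\le\beta^2\cdot\frac54\cdot\frac{\beta}{1/2+2\beta}\le\frac54\cdot\frac{\beta^2\gamma}a.
$$

Here the first step uses $\beta\le1$, and the second uses $\beta\le\gamma$ and $a\le1/2+2\gamma$. Bound the last term by the sum of these two estimates and apply (7) and (8):

$$
\mathbb E\frac{B_t}{B_{t+1}}\le1-\frac{\beta^2}a\Big[\Big(2-\frac54-\frac25\Big)\gamma-\frac{2u^2}\gamma\Big]\le1-f_t\le e^{-f_t}.
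$$

Since $f_t$ is predictable, $B_{t+1}^{-1}\exp(\sum_{s\le t}f_s)$ is a nonnegative supermartingale started at $1$. Ville's inequality and $B_{t+1}\le t+1$ finish the proof. ∎

**Lemma A.3 (Perturbations).** *For $p\in[0,1]$ and $b>0$, let $S_b^\pm(p):=p\pm b(\sigma(p)-b)_+$. These points lie in $[0,1]$. Under $\mathrm{Ber}(p)$, the log-likelihood ratio $X$ of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(S_b^\pm(p))$ satisfies $\mathbb EX\le b^2/2$ and $\mathbb EX^2\le b^2$.*

*Proof.* Write $\sigma=\sigma(p)$. If $\sigma\le b$, then $X=0$. Otherwise put

$$
\eta:=b(\sigma-b),\qquad y:=\sigma(\sigma-b)\le\tfrac14,\qquad \varrho:=\frac y{y+b^2}\le\frac1{1+4b^2}.
$$

We have $\eta<\sigma^2\le\min\{p,1-p\}$, so $p\pm\eta\in(0,1)$. For $|z-p|\le\eta$, we have $z(1-z)\ge\sigma^2-\eta=y+b^2$. Therefore

$$
0\le\mathbb EX=\int_p^{p\pm\eta}\frac{z-p}{z(1-z)}\,dz\le\frac{\eta^2}{2(y+b^2)}\le\frac{b^2\varrho}2,
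$$

$$
\operatorname{Var}X=\sigma^2\Big(\int_p^{p\pm\eta}\frac{dz}{z(1-z)}\Big)^2\le b^2\varrho^2.
$$

Hence $\mathbb EX^2\le b^2\varrho^2(1+b^2/4)\le b^2$. ∎

**Lemma A.4 (Change of measure).** *Let $P\ll Q$. Let $X_1,\dots,X_t$ be adapted to a filtration $(\mathcal G_s)$ and satisfy, almost surely,*

$$
\sum_s\mathbb E_P[X_s\mid\mathcal G_{s-1}]\le\underline\ell,\qquad \sum_s\mathbb E_P[X_s^2\mid\mathcal G_{s-1}]\le2\underline\ell.
$$

*If $\log(dP/dQ)=\sum_sX_s$ on an event $E$, then $P(E)\le\frac1{18}+\frac{Q(E)}{100\alpha}$.*

*Proof.* The martingale part of $\sum_sX_s$ has variance at most $2\underline\ell$. By Chebyshev's inequality, $P(\sum_sX_s>\underline\ell+6\sqrt{\underline\ell})\le1/18$. On the rest of $E$, we have $dP/dQ\le1/(100\alpha)$. ∎

## B Proofs of the main theorems

Throughout, $c_t:=\sqrt{8\ell_t/t}$ and $b:=\sqrt{2\underline\ell/t}$. Since $\ell_t$ is nondecreasing,

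$$
\frac1t\sum_{s\le t}\sqrt{2\ell_s/s}\le c_t.\tag{9}
$$

### B.1 Proof of Proposition 3.1

**The bets are admissible.** We have $n_j\ge2$. Also $n_{j+1}\le n_j+2$, because $\log2+2\log(1+\log2)<2$. It follows that $L_{j+1}+1\le2(L_j+1)$.

Let $s\le t$ and $k:=j(t)-j(s)$. Then $\ell_t\le2^k\ell_s$, and $t\ge se^{k-1}$ if $k\ge1$. In all cases $\ell_t/t\le2\ell_s/s$. Since $T_t\ge t$, we obtain $\lambda_t^2\le4\ell_s/s\le2\gamma_s^2$. Hence

$$
\lambda_t^2Y_s^2\le\frac{2\gamma_s^2}{v_s(I_s)^2}\le\frac{\gamma_s}{v_s(I_s)}\le\frac12\qquad(s\le t).\tag{10}
$$

**Coverage.** By (2), $\mathbb E[Y_s\mid\mathcal F_{s-1}]=(\theta^\star-\langle r_s\rangle)/a_s$. So the $s$-th factor of $W(\theta^\star,\lambda)$ has conditional mean $(1+z)e^{-z}\le1$, where $z=\lambda(\theta^\star-\langle r_s\rangle)/a_s$.

Among the times with $j(t)=j$, the bet $\lambda_t$ takes at most $n_j$ values. For each value and each sign, (10) shows that $W(\theta^\star,\pm\lambda)$ is a positive supermartingale up to the last of these times at which that value is used. By Ville's inequality, the probability that coverage ever fails is at most

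$$
\sum_{j\ge1}2n_je^{-L_j}\le\frac\alpha2\sum_{j\ge1}\frac1{j\log^2(ej)}\le\frac\alpha2\Big(1+\int_1^\infty\frac{dx}{x\log^2(ex)}\Big)=\alpha.
$$

**Width.** Write $\lambda=\lambda_t$, $L=L_{j(t)}$ and $n=n_{j(t)}$. Solving the two inequalities in (4) for $m$ gives

$$
|C_t|\le\frac{2L-\sum_{s\le t}\log(1-\lambda^2Y_s^2)}{\lambda\sum_{s\le t}1/a_s}.
$$

By (10) and $-\log(1-x)\le x/(1-x)$, we have $-\log(1-\lambda^2Y_s^2)\le\lambda^2\xi_s$. Lemma A.2(a) and $\sum_{s\le t}1/a_s\ge t/\bar a_t$ now give

$$
|C_t|\le\frac{\bar a_t}t\Big(\frac{2L}\lambda+\lambda t\Big)=\bar a_t\sqrt{\frac{8L}t}\,\cosh\Big(\frac12\log\frac{T_t}t\Big).
$$

Here $0\le\log(T_t/t)\le1/n$, and $L\cosh^2(\frac1{2n})\le L(1+\frac1{2n^2})\le L+1$ because $L\le2n$. Thus $|C_t|\le\bar a_tc_t$.

Finally, $B_s\ge1$ and (9) give $\bar a_t\le\frac52+2c_t$. If $\sqrt{\ell_t/t}\le1/9$, then

$$
|C_t|\le\Big(\frac52\sqrt8+\frac{16}9\Big)\sqrt{\ell_t/t}\le9\sqrt{\ell_t/t}.
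$$

Otherwise the same bound follows from $|C_t|\le1$. ∎

### B.2 Proof of Theorem 4.1

Let $x^\pm:=S_b^\pm(p^\star)$, coordinatewise. The querying rule cancels from the likelihood ratio of $\mathbb P_{p^\star}$ to $\mathbb P_{x^\pm}$. By Lemma A.3, the increments of its logarithm satisfy the hypotheses of Lemma A.4, since $tb^2/2=\underline\ell$. Validity at $x^\pm$ therefore gives

$$
\mathbb P_{p^\star}(\langle x^\pm\rangle\notin C_t)\le\tfrac1{18}+\tfrac1{100}.
$$

If both points are covered, then $|C_t|\ge\langle x^+\rangle-\langle x^-\rangle\ge2b\sigma^\star-2b^2$. This is the first bound.

Next let $\eta:=1-e^{-\underline\ell/t}$, $y^-:=(1-\eta)p^\star$ and $y^+:=y^-+\eta$. The likelihood ratio of $\mathbb P_{p^\star}$ to $\mathbb P_{y^\pm}$ is at most $(1-\eta)^{-t}\le1/(100\alpha)$. So each of $\langle y^\pm\rangle$ is missed with probability at most $1/100$, and these points are $\eta$ apart. The total failure probability is at most $\frac2{18}+\frac4{100}<\frac15$. ∎

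In the setting of Remark 4.2, the zero coordinates are not perturbed. Each round queries a perturbed coordinate with conditional probability at most $1-Nh/2$. The first paragraph therefore applies with $b/\sqrt{1-Nh/2}$ in place of $b$.

### B.3 Proofs of Theorems 5.1 and 5.2

Work on the event of Lemma A.2(b) and fix $t$. By Proposition 3.1, it suffices to bound $\bar a_t$.

**Step 1: a self-bounding inequality.** Let $o_s:=(\langle\sigma(r_s)\rangle-\sigma^\star)_+$. By (2),

$$
a_s\le\sigma^\star+o_s+2\beta_s+2\sqrt{2\ell_s/s}.
$$

For any $y_s\ge0$, Hölder's inequality gives $\frac1t\sum y_s\le\big(\bar a_t\cdot\frac1t\sum y_s^3/a_s\big)^{1/3}$. Together with (9), this yields

$$
\bar a_t\le\sigma^\star+2c_t+\bar a_t^{1/3}\Bigg[\Big(\frac1t\sum_{s\le t}\frac{o_s^3}{a_s}\Big)^{1/3}+2\Big(\frac1t\sum_{s\le t}\frac{\beta_s^3}{a_s}\Big)^{1/3}\Bigg].\tag{11}
$$

Suppose the bracket is at most $4\Delta^{1/3}$ for some $\Delta\ge0$. Then $z:=(\bar a_t-\sigma^\star)_+$ satisfies

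$$
z\le2c_t+4(\sigma^\star\Delta)^{1/3}+4(z\Delta)^{1/3}.
$$

By the AM–GM inequality, $4(z\Delta)^{1/3}=(z\cdot8\sqrt\Delta\cdot8\sqrt\Delta)^{1/3}\le(z+16\sqrt\Delta)/3$. Solving for $z$ and multiplying by $c_t$ gives

$$
|C_t|\le c_t\big[\sigma^\star+6(\sigma^\star\Delta)^{1/3}+8\sqrt\Delta\big]+3c_t^2.\tag{12}
$$

Note that $3c_t^2=24\ell_t/t$.

**Step 2: Theorem 5.1.** Coordinatewise, $(\sigma(r_s)-\sigma(p^\star))_+$ is at most $v_s$, and at most $\varepsilon_s$ by Lemma A.1(a). Jensen's inequality gives

$$
o_s^3\le\langle v_s\varepsilon_s^2\rangle=a_sd_s.
$$

Next, $v_s\ge2\gamma_s$ and $\gamma_s\ge\beta_s$ give

$$
d_s\ge\frac{2\gamma_su_s^2}{a_s}\ge\frac{2\beta_s^2u_s^2}{a_s\gamma_s},\qquad\text{so}\qquad f_s\ge\frac{\beta_s^3}{3a_s}-d_s.
$$

Put $\Delta:=H_t/t+\kappa_t$. By Lemma A.2(b), $\frac1t\sum\beta_s^3/a_s\le3\Delta$. The bracket in (11) is thus at most $(1+2\cdot3^{1/3})\Delta^{1/3}\le4\Delta^{1/3}$. Now (12) and (5) prove Theorem 5.1.

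**Step 3: Theorem 5.2.** Put $\mu_s:=u_s^3/(\sigma^\star+u_s)$, with $0/0:=0$, and $\bar\mu:=\frac1t\sum_{s\le t}\mu_s$. Lemma A.1(a) gives $|\langle\sigma(r_s)\rangle-\sigma^\star|\le u_s$. If $o_s>0$, then $a_s\ge\sigma^\star+o_s$. Since $x^3/(\sigma^\star+x)$ is increasing, it follows that $o_s^3/a_s\le\mu_s$.

We claim that

$$
f_s\ge\frac{\beta_s^3}{6a_s}-7\mu_s.
$$

If $\gamma_s^2\ge12u_s^2$, then $f_s\ge\beta_s^2\gamma_s/(6a_s)$, which suffices. Otherwise $2\gamma_s<7u_s$, and the claim follows from

$$
\frac{2\beta_s^2u_s^2}{a_s\gamma_s}\le u_s^2\,\frac{2\gamma_s}{\langle\sigma(r_s)\rangle+2\gamma_s}\le\frac{7u_s^3}{\langle\sigma(r_s)\rangle+7u_s}\le7\mu_s.
$$

By Lemma A.2(b), $\frac1t\sum\beta_s^3/a_s\le42(\bar\mu+\kappa_t)$. Since $1+2\cdot42^{1/3}<8$, inequality (12) holds with $\Delta=8(\bar\mu+\kappa_t)$.

Finally, $\sigma^\star\bar\mu\le\bar u_t^3$ and $\bar\mu\le\frac1t\sum u_s^2\le\bar u_t^2$. Subadditivity of roots gives

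$$
6(\sigma^\star\Delta)^{1/3}+8\sqrt\Delta\le(12+8\sqrt8)\,\bar u_t+8\sqrt8\,\Psi(\kappa_t)\le35\,\bar u_t+23\,\Psi(\kappa_t).
$$

Together with (5) and $35\sqrt2<50$, this proves Theorem 5.2. ∎

### B.4 Proof of Corollary 5.4

We use the standard passage from log loss to Hellinger error (see [18]). Let $\Lambda_t$ be the product over $s\le t$ of the probability that $r_s(I_s)$ assigns to $Z_s$, divided by the same product for $p^\star$. The square root of the $s$-th factor has conditional mean $1-d_s/2$. Hence $\sqrt{\Lambda_t}\,e^{H_t/2}$ is a nonnegative supermartingale.

If $\Lambda_t\ge e^{-R_t}$ always, Ville's inequality gives $H_t\le R_t+2\log(1/\delta)$ for all $t$, with probability at least $1-\delta$. It remains to verify this lower bound. In each case the numerator of $\Lambda_t$ is the likelihood averaged over the prior.

(a) The prior gives mass $1/|\mathcal M|$ to $p^\star$, so $\Lambda_t\ge1/|\mathcal M|$.

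(b) We follow [17]. Apply Jensen's inequality after changing measure from the prior to $\mathcal N(\phi,\tau I_k)$. The logistic loss has second derivative at most $1/4$, so

$$
-\log\Lambda_t\le\frac{t\tau}8+\frac{\|\phi\|^2}2+\frac k2(\tau-1-\log\tau).
$$

Taking $\tau=(1+\frac t{4k})^{-1}$ gives $R_t$.

(c) Both $r_t$ and $q_t$ are constant within groups. The sequence of queried groups and responses determines the CS, and it has the same law under $p^\star$ as under $\tilde p$. We may therefore assume $p^\star=\tilde p$.

In a group with $n$ queries and $k$ successes, the add-one rule assigns probability $\big[(n+1)\binom nk\big]^{-1}$ to the responses. This is at least $1/(n+1)$ times their probability under any Bernoulli law. Multiplying over groups and using concavity of the logarithm gives $-\log\Lambda_t\le G\log(1+t/G)$. ∎

### B.5 Proofs of Theorem 5.5 and Corollary 5.6

The proof splits according to the number of queries spent on the cells. With many such queries, too few remain for the first half. With few, at least half of the cells stay unresolved.

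**Setup.** Let $\pi:=1/65$, so that $\sigma(\pi)=8\pi$. Draw the $\omega_k$ independently from $\mathrm{Ber}(\pi)$, and let $\bar\omega$ be their average.

Realize the response to a query in cell $k$ as $J\omega_k$, where $J\sim\mathrm{Ber}(g^2)$ is a fresh flag. Call a cell *exposed* once one of its queries has $J=1$. The *transcript* consists of the procedure's random seed, its queries and responses, and the flags. Let $P$ be the joint law of $\omega$ and the transcript.

At time $t$, let $M$ be the number of exposed cells and $U$ the number of queries made to the second half. Put

$$
n^\ast:=\frac K{32g^2},\qquad w:=b\sigma_0+4\pi bg-2b^2.
$$

**Step 1: many queries to the cells.** We show that

$$
P(U>n^\ast,\ |C_t|<w)\le2\big(\tfrac1{18}+\tfrac1{100}\big).\tag{13}
$$

The event is empty if $n^\ast\ge t$, so assume $\nu:=n^\ast/t<1$. Then $g>(K/(32t))^{1/2}$, and $g\le g_{\max}$ forces $g^3\le\sigma_0K/(6t)$. Hence $\sigma_0\nu/3\ge g/16\ge4\pi g$.

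Fix $\omega$ and put $b_1:=b\sqrt{1+\nu}$. Form two alternatives to $p^\omega$ by replacing $p_0$ with $S^\pm_{b_1}(p_0)$. Since $\sqrt{1+\nu}\ge1+\nu/3$, their means differ by

$$
b_1(\sigma_0-b_1)_+\ge b\sigma_0(1+\nu/3)-2b^2\ge w.
$$

Thus on the event in (13), $C_t$ misses at least one of these means.

For either alternative, let $X_s$ be the log-likelihood ratio of $Z_s$ if round $s$ is among the first $\lfloor t-n^\ast\rfloor$ queries to the first half, and let $X_s=0$ otherwise. On $\{U>n^\ast\}$, the sum $\sum_sX_s$ is the whole log-likelihood ratio. Let $\mathcal G_{s-1}$ contain the past and $I_s$. Because $t(1-\nu)b_1^2\le tb^2=2\underline\ell$, Lemma A.3 verifies the hypotheses of Lemma A.4.

Apply Lemma A.4 to the event that $U>n^\ast$ and the alternative's mean is missed. Under that alternative, this event has probability at most $\alpha$. Summing over both alternatives and averaging over $\omega$ gives (13).

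**Step 2: few exposed cells.** We show that

$$
P(M\le K/2,\ |C_t|<w)\le2\big(\tfrac1{18}+\tfrac4{100}\big).\tag{14}
$$

Define $Q^\pm$ like $P$, but with $p_0^\pm:=S_b^\pm(p_0)$ in place of $p_0$ and $\pi^\pm:=S^\pm_{b/g}(\pi)$ in place of $\pi$. Consider the log-likelihood ratio of the transcript alone, under $P$ against $Q^\pm$. Given the past and the current query, its increment is one of the following.

- For a query to the first half, it is the variable of Lemma A.3 with parameters $(p_0,b)$.
- For a query to an unexposed cell, with probability $g^2$ it is the variable of Lemma A.3 with parameters $(\pi,b/g)$. Otherwise it is zero.
- For a query to an exposed cell, it is zero.

In each case the conditional mean is at most $b^2/2$ and the conditional second moment is at most $b^2$. So Lemma A.4 applies to every event determined by the transcript.

Under $Q^\pm$ the target is $\vartheta^\pm:=(p_0^\pm+g^2\bar\omega)/2$, and validity gives $Q^\pm(\vartheta^\pm\notin C_t)\le\alpha$. The likelihood of a transcript does not depend on the unexposed $\omega_k$. Given the transcript, they are therefore independent $\mathrm{Ber}(\pi^\pm)$ variables. If $V$ is the sum of the exposed $\omega_k$, the conditional mean of $\vartheta^\pm$ is

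$$
m^\pm:=\frac{p_0^\pm}2+\frac{g^2}{2K}\big(V+(K-M)\pi^\pm\big).
$$

Suppose $M\le K/2$. Then $K-M\ge500$, while $\pi^+\ge1/65$ and $1-\pi^-\ge64/65$. Apply the Greenberg–Mohri inequality to the number of unexposed ones under $Q^+$, and to the number of unexposed zeros under $Q^-$. It shows that $\vartheta^+\ge m^+$ and $\vartheta^-\le m^-$ each have conditional probability at least $1/4$ under the respective law. Consequently,

$$
Q^+(M\le K/2,\ \sup C_t<m^+)\le4\alpha,\qquad Q^-(M\le K/2,\ \inf C_t>m^-)\le4\alpha,
$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. By Lemma A.4, each of these events has $P$-probability at most $\frac1{18}+\frac4{100}$.

If $M\le K/2$ and neither event occurs, then

$$
|C_t|\ge m^+-m^-\ge b(\sigma_0-b)+\frac{g^2}2\cdot\frac bg\Big(8\pi-\frac bg\Big)\ge w.
$$

This proves (14).

**Step 3: conclusion.** On $\{U\le n^\ast\}$, $M$ is at most the number of flags equal to one among the first $\lfloor n^\ast\rfloor$ queries to the second half. That number has mean at most $K/32$. By Markov's inequality,

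$$
P(U\le n^\ast,\ M>K/2)\le1/16.
$$

By Chebyshev's inequality, $P(\bar\omega>2\pi)\le64/K\le0.064$. Combining these bounds with (13) and (14),

$$
P(\bar\omega>2\pi\ \text{or}\ |C_t|<w)\le\tfrac4{18}+\tfrac{10}{100}+\tfrac1{16}+0.064<\tfrac12.
$$

Hence some $\omega$ with $\bar\omega\le2\pi$ has $\mathbb P_{p^\omega}(|C_t|\ge w)\ge1/2$. For this $\omega$,

$$
\frac{\sigma_0}2\le\sigma^\star=\frac{\sigma_0+\bar\omega\,\sigma(g^2)}2\le\frac{\sigma_0}2+\pi g.
$$

Thus $w\ge2b(\sigma^\star+\pi g)-2b^2$, which is the bound of Theorem 5.5. ∎

**Proof of Corollary 5.6.** (a) Since $K\le t$, we have $g=g_{\max}\le1$. Take the vector $p^\star$ given by Theorem 5.5. Then $K/t\le32g^2$, and

$$
\frac{\sigma^\star K}t\le\frac{\sigma_0K}{2t}+\frac{gK}{65t}\le3g^3+\frac{32}{65}g^3\le4g^3.
$$

So $\Psi(K/t)\le(4^{1/3}+\sqrt{32})g\le7.5g$, and $g/65\ge\Psi(K/t)/500$.

Use the predictor of Corollary 5.4(a) for the set of all $2^K$ vectors $p^\omega$. Under any querying rule, $\mathbb ED_t=\mathbb E[-\log\Lambda_t]\le K\log2$. Markov's inequality gives $\mathbb P(D_t>3K)<1/4$. Intersecting $\{D_t\le3K\}$ with the event of Theorem 5.5 proves (a).

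(b) Here $g\le1\le g_{\max}$. The fixed prediction $p^{(0,\dots,0)}$ has mean squared error at most $g^4=\mu$ against every $p^\omega$. Theorem 5.5 gives the claim. ∎
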